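# CONVERSE THEOREMS AND COUNTEREXAMPLES FOR GENERALIZED PROJECTIONS WITHOUT FRÉCHET DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

Let $C_0\subset C$ be nonempty closed convex sets in a reflexive Banach space. We ask when, for every equivalent smooth, strictly convex norm with the Kadec-Klee property, strong convergence on $C$ of the generalized projections onto sets $C_n\subset C$ to the projection onto $C_0$ forces Mosco convergence. This is so for all $C_0$ exactly when $C$ is affine or boundedly compact. If the space is separable and $0\notin C_0$, it is so for all $C$ exactly when $C_0$ has nonempty relative interior and finite codimension. In $\ell^2$ the counterexamples can be given uniformly convex, uniformly Gâteaux differentiable norms. A further example shows that the second characterization needs the Kadec-Klee property.

## 1. Introduction

Let $E$ be a reflexive Banach space with a smooth and strictly convex norm, and let $J$ be its duality mapping. To a nonempty closed convex set $K\subset E$, Alber [1] associated the *generalized projection* $\Pi_K$, which sends $x$ to the minimizer over $y\in K$ of
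$$V(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2. \tag{1.1}$$
In a Hilbert space this is the nearest point mapping.

Let $C_0,C_1,C_2,\dots$ be nonempty closed convex subsets of a closed convex set $C$. In [10], Ibaraki, Kimura, and Takahashi compared the statements
$$C_0=\operatorname*{M-lim}_{n\to\infty}C_n, \tag{1.2}$$
$$\lim_{n\to\infty}\|\Pi_{C_n}x-\Pi_{C_0}x\|=0\quad\forall x\in C, \tag{1.3}$$
where (1.2) is convergence in the sense of Mosco [11]. They proved that (1.2) implies (1.3) if the norm has the Kadec-Klee property [10, Theorem 4.1], and that (1.3) implies (1.2) if the norm is Fréchet differentiable [10, Theorem 4.2]. Their model was the work of Tsukada [15] on metric projections. The first implication has since been studied for Bregman projections and proximal mappings [8, 13]. We know of no published work that determines how much of the second survives without Fréchet differentiability.

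For metric projections, that hypothesis is needed even when $C=E$ and $C_0$ is a hyperplane. Suppose that unit vectors $p_n$ converge to $p$ while $Jp_n$ does not converge strongly to $Jp$. The metric projections $x\mapsto x+(1-\langle Jp_n,x\rangle)p_n$ onto the hyperplanes $\{Jp_n=1\}$ converge strongly at every point. However, these hyperplanes are not Mosco convergent to $\{Jp=1\}$, by an argument of Borwein and Fitzpatrick [5]; see also [7, Proposition 2.3].

For generalized projections, the answer depends on the shapes of $C$ and $C_0$. Given a norm, we say that *the converse theorem holds for* $(C,C_0)$ if (1.3) implies (1.2) for every sequence of nonempty closed convex sets $C_n\subset C$. We call an equivalent norm *admissible* if it is smooth and strictly convex and has the Kadec-Klee property. These are the norms of [10, Theorem 4.1]. Let $F_0$ be the closed linear span of $C_0-C_0$, and consider two conditions which do not depend on the choice of norm.

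**(A)** $z+t(z-c)\in C$ whenever $z\in C\setminus C_0$, $c\in C_0$, and $t\ge0$.

**(B)** $C_0$ has nonempty relative interior, and every bounded subset of $C$ has relatively compact image in $E/F_0$.

Our main result, Theorem 5.2, concerns pairs in which $C_0$ is separable, $0\notin C_0$, and one of the two sets has nonempty relative interior. For such a pair, the converse theorem holds for all admissible norms if and only if (A) or (B) holds.

In Section 3, we prove that each condition is sufficient. Section 4 contains the renorming which produces the counterexamples. In Section 5, we prove the main result and deduce the two characterizations stated in the abstract. They show in particular that uniform Gâteaux differentiability cannot replace Fréchet differentiability in [10, Theorem 4.2], even in a uniformly convex space. In Section 6, we show that (B) is no longer sufficient if the Kadec-Klee property is dropped as well.

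## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, and $C_0\subset C$ are nonempty closed convex subsets of $E$. Whenever generalized projections occur, the norm is smooth and strictly convex. The *relative interior* $\operatorname{ri}K$ of a convex set is its interior in its closed affine hull. A closed set is *boundedly compact* if its bounded subsets are relatively compact. The *Kadec-Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

The set $\operatorname{s-Li}_nC_n$ consists of the strong limits of sequences $x_n\in C_n$, and $\operatorname{w-Ls}_nC_n$ consists of the weak limits of sequences $x_i\in C_{n_i}$ with $n_1<n_2<\cdots$. Statement (1.2) means that both sets equal $C_0$. We abbreviate $\Pi_{C_n}$ to $\Pi_n$. Applying (1.3) at the points of $C_0$ gives $C_0\subset\operatorname{s-Li}_nC_n$. Thus the only question is whether $\operatorname{w-Ls}_nC_n$, which is a subset of $C$, lies in $C_0$.

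Put $g=\frac12\|\cdot\|^2$. Its Gâteaux derivative $J$ is strictly monotone and norm-to-weak continuous, and
$$\tfrac12V(x,y)=g(y)-g(x)-\langle Jx,y-x\rangle\ge\tfrac12(\|x\|-\|y\|)^2. \tag{2.1}$$
Moreover, $V(x,y)>0$ if $x\ne y$. A point $p\in K$ equals $\Pi_Kx$ if and only if
$$\langle Jx-Jp,y-p\rangle\le0\quad\forall y\in K; \tag{2.2}$$
see [1, 10]. We also use the following known results [2, 9, 12, 14].

**Proposition 2.1.** *Let $E$ be a reflexive Banach space.*

(i) *Every continuous convex function on $E$ is Fréchet differentiable at the points of a dense set.*

(ii) *Such a function is Gâteaux (resp., Fréchet) differentiable at $x$ if and only if some selection of its subdifferential is norm-to-weak (resp., norm-to-norm) continuous at $x$.*

(iii) *$E$ has an equivalent norm which is smooth and locally uniformly convex. If $E$ is superreflexive, it has one which is uniformly convex and uniformly smooth.*

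Smooth, locally uniformly convex norms are admissible. A smooth norm is uniformly Gâteaux differentiable exactly when its derivative is uniformly norm-to-weak continuous on the unit sphere.

**Lemma 2.2.** *If the norm is admissible and $V(p,y_n)\to0$, then $y_n\to p$.*

*Proof.* By (2.1), $\|y_n\|\to\|p\|$. Every weak subsequential limit $y$ satisfies $V(p,y)\le0$, so $y=p$. Hence $y_n\rightharpoonup p$, and the Kadec-Klee property applies. □

**Lemma 2.3.** *Let $x\in E$, $p\in\operatorname{s-Li}_nC_n$, and $y_n=\Pi_nx$. Then $\{y_n\}$ is bounded and*
$$\tfrac12V(p,y_n)\le\langle Jx-Jp,y_n-p\rangle+o(1). \tag{2.3}$$

*Proof.* Comparing $y_n$ with points of $C_n$ that converge to $p$, we get $V(x,y_n)\le V(x,p)+o(1)$. Now use (2.1) and the identity
$$V(x,y)=V(x,p)+V(p,y)-2\langle Jx-Jp,y-p\rangle.\qquad\square$$

The next lemma isolates the argument of [10, Theorem 4.2].

**Lemma 2.4.** *Assume (1.3). Let $x_i\in C_{n_i}$ converge weakly to $x$, and put $p=\Pi_0x$ and $p_i=\Pi_{n_i}x$. If*
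$$\limsup_{i\to\infty}\langle Jp_i-Jp,x_i-x\rangle\le0, \tag{2.4}$$
*then $x\in C_0$.*

*Proof.* By (2.2),
$$0\le\langle Jx-Jp,p_i-x_i\rangle+\langle Jp-Jp_i,p_i-x\rangle+\langle Jp_i-Jp,x_i-x\rangle.$$
Since $p_i\to p$ and $Jp_i\rightharpoonup Jp$, the middle term tends to $0$. Hence $\langle Jx-Jp,p-x\rangle\ge0$, and $x=p$ by strict monotonicity. □

## 3. Sufficient conditions for the converse theorem

We first treat two cases in which the Kadec-Klee property plays no role. When $C=E$, the estimate (3.1) below is the usual bound for conjugate functions in the theory of Mosco convergence (compare [3]), and we claim no novelty for that case.

**Theorem 3.1.** *If (A) holds, or if $C$ is boundedly compact, then the converse theorem holds for $(C,C_0)$ for every equivalent smooth, strictly convex norm.*

*Proof.* Assume (1.3), and let $z_i\in C_{n_i}$ converge weakly to $z$. If $C$ is boundedly compact, then $z_i\to z$, and Lemma 2.4 gives $z\in C_0$.

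Suppose that (A) holds and $z\notin C_0$. Put $L=\sup_ig(z_i)$. For $x\in C$, the inequality $V(x,\Pi_{n_i}x)\le V(x,z_i)$ gives $\langle Jx,z_i-\Pi_{n_i}x\rangle\le L$. Therefore
$$\langle Jx,z-\Pi_0x\rangle\le L\quad\forall x\in C. \tag{3.1}$$
For $t>0$, let $x_t$ be the point of least norm in the closed convex set $z+t(z-C_0)$. By (A), $x_t\in C$. Its minimality and (3.1) give
$$\|x_t\|^2\le\langle Jx_t,z+t(z-\Pi_0x_t)\rangle\le\|x_t\|\|z\|+tL.$$
For large $t$, this contradicts $\|x_t\|\ge t\operatorname{dist}(z,C_0)-\|z\|$. □

Under (B), the set $C$ may be only slightly larger than $C_0$, so distant test points are not available. Instead, we find a test point whose projection is a point of partial Fréchet differentiability. Such a projection may have to lie on the relative boundary of $C_0$, where Proposition 2.1(i) does not apply directly.

**Lemma 3.2.** *Let the norm be admissible, let $\operatorname{ri}C_0\ne\emptyset$, and let $z\notin C_0$. There are a point $x\in\operatorname{co}(C_0\cup\{z\})\setminus C_0$ and a closed subspace $F$ of codimension at most one in $F_0$ such that $p=\Pi_0x$ satisfies*
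$$g(p+h)-g(p)-\langle Jp,h\rangle=o(\|h\|)\quad(h\in F,\ h\to0). \tag{3.2}$$

*Proof.* Fix $c\in\operatorname{ri}C_0$. Put $D=\operatorname{co}(C_0\cup\{z\})$ and $M=c+F_0+\mathbb R(z-c)$. We first find $p\in C_0$ and $v^*\in E^*$ with three properties:

(a) $v^*$ is not constant on $M$, and $\langle v^*,y-p\rangle\le0$ for all $y\in C_0$;

(b) (3.2) holds with $F=F_0\cap\ker v^*$;

(c) every $x\in M$ sufficiently close to $p$ with $\langle v^*,x-p\rangle>0$ belongs to $D$.

*Case 1: $z\notin c+F_0$.* Choose $v^*$ vanishing on $F_0$ with $\langle v^*,z-c\rangle=1$. By Proposition 2.1(i), the restriction of $g$ to $c+F_0$ is Fréchet differentiable at some $p\in\operatorname{ri}C_0$. Then (a) and (b) hold. For $x$ as in (c), put $s=\langle v^*,x-p\rangle$. The point $(x-sz)/(1-s)$ lies in $c+F_0$ and is close to $p$, so it lies in $C_0$. This proves (c).

*Case 2: $z\in c+F_0$.* Let $\mu$ be the Minkowski functional of $C_0-c$ on $F_0$. It is continuous and sublinear, and $\mu(z-c)>1$. The point $b=c+(z-c)/\mu(z-c)$ belongs to $\operatorname{ri}D$. Fix $R>\|b\|$, put $L=R\|c\|+R^2/2$, and define
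$$G(y)=\sup_{\|x^*\|\le R}\Big\{\langle x^*,y\rangle+\big(L+\langle x^*,c\rangle-\tfrac12\|x^*\|^2\big)\mu(y)\Big\},\quad y\in F_0. \tag{3.3}$$
The coefficient of $\mu(y)$ is nonnegative, so $G$ is continuous, convex, and positively homogeneous. Its points of Fréchet differentiability form a dense set which is invariant under positive scalings. We can therefore choose such a point $y_0$ with $\mu(y_0)=1$, so close to $b-c$ that $p=c+y_0$ satisfies $p\in\operatorname{ri}D$ and $\|p\|<R$.

Let $v^*\in E^*$ extend a subgradient of $\mu$ at $y_0$. Thus $v^*\le\mu$ on $F_0$ and $\langle v^*,y_0\rangle=1$. Properties (a) and (c) follow. For $h\in F$, we have $\mu(y_0+h)\ge1$. If also $\|p+h\|\le R$, then
$$G(y_0+h)\ge L+\sup_{\|x^*\|\le R}\big\{\langle x^*,p+h\rangle-\tfrac12\|x^*\|^2\big\}=L+g(p+h),$$
with equality at $h=0$. Consequently,
$$0\le g(p+h)-g(p)-\langle Jp,h\rangle\le G(y_0+h)-G(y_0)-\langle Jp,h\rangle.$$
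As a function of $h\in F$, the last expression is Fréchet differentiable at $0$ and has a local minimum there. It is therefore $o(\|h\|)$, which proves (b).

In either case, for $0<t\le1$, let $x_t$ minimize $V(p,y)-2t\langle v^*,y-p\rangle$ over $y\in M$. Then $Jx_t-Jp-tv^*$ vanishes on $M-M$. By (a) and (2.2), we have $x_t\ne p$ and $\Pi_0x_t=p$. Comparison with $y=p$ gives
$$0<V(p,x_t)\le2t\langle v^*,x_t-p\rangle.$$
In particular, $x_t\notin C_0$. By (2.1), the points $x_t$ are bounded, so $V(p,x_t)\to0$ as $t\downarrow0$. Lemma 2.2 gives $x_t\to p$, and (c) gives $x_t\in D$ for small $t$. □

**Theorem 3.3.** *If (B) holds, then the converse theorem holds for $(C,C_0)$ for every admissible norm.*

*Proof.* Assume (1.3), and suppose that $z_i\in C_{n_i}$ converges weakly to $z\notin C_0$. Take $x$, $p$, and $F$ from Lemma 3.2, and write $x=(1-s)c+sz$ with $c\in C_0$ and $0<s\le1$. The points $x_i=(1-s)\Pi_{n_i}c+sz_i$ belong to $C_{n_i}$ and converge weakly to $x$.

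By (B), $\operatorname{dist}(x_i-x,F_0)\to0$. Since $x_i-x\rightharpoonup0$ and $F_0/F$ is finite-dimensional, there is a bounded sequence $h_i\in F$ with $x_i-x-h_i\to0$. Put $p_i=\Pi_{n_i}x$, so that $p_i\to p$. For each fixed $t>0$,
$$t\langle Jp_i,h_i\rangle\le g(p_i+th_i)-g(p_i)=g(p+th_i)-g(p)+o(1).$$
Hence
$$\limsup_{i\to\infty}\langle Jp_i-Jp,x_i-x\rangle\le\sup_i\frac{g(p+th_i)-g(p)-t\langle Jp,h_i\rangle}{t}.$$
The right side tends to $0$ with $t$, by (3.2). Lemma 2.4 now gives $x\in C_0$, a contradiction. □

## 4. Norms for which the converse theorem fails

If we are free to choose the sets, any discontinuity of $J$ produces a counterexample.

**Proposition 4.1.** *Let the norm be smooth and strictly convex, let $C$ be bounded, and let $p$ be an interior point of $C$. The converse theorem holds for $(C,\{p\})$ if and only if $g$ is Fréchet differentiable at $p$.*

*Proof.* Sufficiency follows from Proposition 2.1(ii) and Lemma 2.4.

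If $g$ is not Fréchet differentiable at $p$, there are $\varepsilon>0$, points $p_n\in C$ with $p_n\to p$, and unit vectors $h_n\rightharpoonup h$ such that $\langle Jp_n-Jp,h_n\rangle\ge\varepsilon$. Let $C$ contain the closed ball of radius $3\rho$ about $p$, and put $R=\sup_{x\in C}\|x\|$. Choose $d$ with $0<\|d\|\le\rho$ and $2R\|d\|<\rho\varepsilon$. Let $C_n$ be the segment from $p_n$ to $z_n=p+d+\rho(h_n-h)$. For $x\in C$,
$$\limsup_{n\to\infty}\langle Jx-Jp_n,z_n-p_n\rangle\le\langle Jx-Jp,d\rangle-\rho\varepsilon<0.$$
Thus $\Pi_nx=p_n$ for large $n$, whereas $z_n\rightharpoonup p+d\ne p$. □

When both sets are prescribed, we need a norm whose failure of Fréchet differentiability is large enough at every point of $C_0$, measured against all test points of a possibly unbounded set $C$. The next lemma combines two known devices. The first is to separate Gâteaux from Fréchet differentiability by a weakly null sequence of functionals, as in Borwein and Fabian [4]. The second is to obtain smoothness from strict convexity in the dual variable; see [9].

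Put $\varepsilon_n=2^{-n-1}$ for $n\ge1$, and let
$$\Delta=\Big\{a=(a_n):a_n\ge0,\ \sum_na_n\le1\Big\},\qquad r(a)=\sum_n\varepsilon_n(a_n+a_n^2).$$
Then $0\le r\le\frac12$ on $\Delta$.

**Lemma 4.2.** *Let $\nu$ be an equivalent smooth norm, and let $\{u_n^*\}\subset E^*$ be weakly null with $|\langle u_n^*,x\rangle|\le\nu(x)$ for all $n$ and $x$. Define*
$$N(x)=\max_{a\in\Delta}\Big\{(1-r(a))\nu(x)+\sum_na_n\langle u_n^*,x\rangle\Big\}. \tag{4.1}$$

(i) *$N$ is sublinear, $\nu\le N\le2\nu$, and $N\ge(1-2\varepsilon_n)\nu+u_n^*$ for every $n$.*

(ii) *For $x\ne0$, the maximizer $a(x)$ is unique. It equals $0$ if $\langle u_n^*,x\rangle\le\varepsilon_n\nu(x)$ for all $n$.*

(iii) *$N$ is Gâteaux differentiable at every $x\ne0$, with*
$$N'(x)=(1-r(a(x)))\nu'(x)+\sum_na_n(x)u_n^*. \tag{4.2}$$
*If $\nu'$ is uniformly norm-to-weak continuous on $\{\nu=1\}$, then so is $N'$.*

*Proof.* The set $\Delta$ is compact in the product topology. Since $\langle u_n^*,x\rangle\to0$, the expression in braces is continuous in $a$. It is strictly concave in $a$ when $x\ne0$, and it is sublinear in $x$. Assertions (i) and (ii) follow, the lower bounds coming from $a=0$ and from the unit vectors.

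Let $\nu(x)=\nu(y)=1$, and denote the expression in braces by $\Phi_x(a)$. Since $a(x)$ maximizes this concave quadratic function,
$$\Phi_x(a(x))-\Phi_x(a(y))\ge\sum_n\varepsilon_n(a_n(x)-a_n(y))^2.$$
Exchanging $x$ and $y$ and adding, we obtain
$$2\sum_n\varepsilon_n(a_n(x)-a_n(y))^2\le\sum_n(a_n(x)-a_n(y))\langle u_n^*,x-y\rangle\le2\nu(x-y).$$
Thus $x\mapsto a(x)$ is uniformly continuous from $\{\nu=1\}$ into $\Delta$. It is also invariant under positive scalings. The functions $r(a)$ and $\sum_na_n\langle u_n^*,h\rangle$, for fixed $h\in E$, are uniformly continuous on $\Delta$. Hence the right side of (4.2) is norm-to-weak continuous away from $0$, and uniformly so on $\{\nu=1\}$ if $\nu'$ is. It is a subgradient of $N$ at $x$, so Proposition 2.1(ii) gives (iii). □

**Theorem 4.3.** *Suppose that $C_0$ is separable, $0\notin C_0$, and (A) fails. Suppose also that there are a weakly null sequence $\{u_n^*\}\subset E^*$ and a bounded sequence $\{w_n\}\subset C$ such that*
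$$\limsup_{n\to\infty}\ \sup_{y\in C_0}\langle u_n^*,y\rangle\le0<\liminf_{n\to\infty}\langle u_n^*,w_n\rangle. \tag{4.3}$$
*Then there are an equivalent smooth, locally uniformly convex norm and polytopes $C_n\subset C$ for which (1.3) holds and (1.2) fails. If $E$ is superreflexive, the norm can be chosen uniformly convex and uniformly Gâteaux differentiable.*

*Proof.* Let $|\cdot|$ be a norm given by Proposition 2.1(iii).

*Step 1: a weak limit outside $C_0$.* Take $z'\in C\setminus C_0$, $c\in C_0$, and $t>0$ with $z'+t(z'-c)\notin C$. Separating this point from $C$, we get $f\in E^*$ which is bounded above on $C$ and satisfies $f(z'-c)>0$. We may assume that $w_n\rightharpoonup w$. For a sufficiently small $s>0$, the points $z_n=(1-s)z'+sw_n$ of $C$ converge weakly to a point $z\notin C_0$ with $f(z-c)>0$. Also $\liminf_n\langle u_n^*,z_n\rangle>0$.

Put $d=z-c$, normalize $f$ so that $f(d)=1$, and let $Qx=x-f(x)d$. Replace $u_n^*$ by $u_n^*\circ Q$, which changes the sequence by terms tending to $0$ in norm. After multiplying by a positive constant and deleting finitely many terms, we have, for some $m>0$,
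$$|\langle u_n^*,x\rangle|\le|Qx|,\qquad\langle u_n^*,z_n\rangle\ge m,\qquad\limsup_{n\to\infty}\ \sup_{y\in C_0}\frac{\langle u_n^*,y\rangle}{|y|}\le0. \tag{4.4}$$
The last inequality uses (4.3) and $\operatorname{dist}(0,C_0)>0$.

*Step 2: the sets and the norm.* Put
$$\beta=\max\Big\{0,\sup_Cf\Big\},\qquad\rho=\inf_{y\in C_0}\big(f(y)^2+|Qy|^2\big)^{1/2}>0.$$
Choose $0<\theta\le1$ with $5\theta(1+\beta/\rho)\le m/2$, and define
$$\nu(x)=\big(\theta^2f(x)^2+|Qx|^2\big)^{1/2}.$$
Let $K_n$ be the convex hull of the first $n$ terms of a dense sequence in $C_0$. By (4.4) and weak nullity, we can pass to a subsequence of $\{(u_n^*,z_n)\}$, and relabel it, so that
$$u_n^*\le\varepsilon_n\nu\ \text{ on }C_0,\qquad u_n^*\ge-\varepsilon_n\ \text{ on }K_n. \tag{4.5}$$
With $N$ as in Lemma 4.2, set
$$C_n=\operatorname{co}(K_n\cup\{z_n\}),\qquad\|x\|^2=\nu(x)^2+N(x)^2+N(-x)^2. \tag{4.6}$$
Since $z_n\rightharpoonup z\notin C_0$, statement (1.2) fails.

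The norm $\nu$ is an $\ell^2$-sum of a line and $(\ker f,|\cdot|)$, so it inherits the stated convexity and smoothness properties of $|\cdot|$. The quantity $2\|x\|^2+2\|y\|^2-\|x+y\|^2$ dominates the corresponding quantity for $\nu$. Hence $\|\cdot\|$ is locally uniformly convex, and it is uniformly convex if $\nu$ is. By Lemma 4.2(iii), it is smooth, and it is uniformly Gâteaux differentiable if $\nu$ is. From now on, $J$, $V$, and $\Pi_n$ refer to this norm.

*Step 3: two estimates.* For $x\ne0$, we have $\langle\nu'(x),d\rangle=\theta^2f(x)/\nu(x)$. Since $\langle u_n^*,d\rangle=0$, formula (4.2) gives
$$\langle Jx,d\rangle=\theta^2f(x)\Big[1+(1-r(a(x)))\frac{N(x)}{\nu(x)}+(1-r(a(-x)))\frac{N(-x)}{\nu(x)}\Big].$$
The bracket lies in $[1,5]$. Every $p\in C_0$ satisfies $\nu(p)\ge\theta\rho$ and $\nu(p)\ge\theta|f(p)|$. Therefore
$$\langle Jx-Jp,d\rangle\le5\theta^2(\beta+|f(p)|)\le\frac m2\nu(p)\quad\forall x\in C,\ p\in C_0. \tag{4.7}$$

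For $p\in C_0$, (4.5) gives $a(p)=0$, so $N(p)=\nu(p)$ and $N'(p)=\nu'(p)$. By (2.1) and (4.6), $\frac12V(p,y)$ is a sum of three nonnegative terms, one for each summand of the squared norm. Keeping the second, we obtain, for all $y\in E$ and all $n$,
$$\begin{aligned}\tfrac12V(p,y)&\ge\tfrac12N(y)^2-\tfrac12N(p)^2-N(p)\langle N'(p),y-p\rangle\\&\ge\nu(p)\big(N(y)-\langle\nu'(p),y\rangle\big)\\&\ge\nu(p)\big(\langle u_n^*,y\rangle-2\varepsilon_n\nu(y)\big).\end{aligned} \tag{4.8}$$

*Step 4: convergence of the projections.* Fix $x\in C$ and put $p=\Pi_0x$. Write
$$y_n=\Pi_nx=(1-t_n)k_n+t_nz_n,\qquad k_n\in K_n,\quad0\le t_n\le1.$$
Since $p\in\operatorname{s-Li}_nK_n$, Lemma 2.3 applies. Using (2.2) at $k_n$ and at $c$, and then (4.7), we get
$$\begin{aligned}\tfrac12V(p,y_n)&\le t_n\langle Jx-Jp,z_n-p\rangle+o(1)\\&\le t_n\langle Jx-Jp,d\rangle+o(1)\le\frac m2\nu(p)t_n+o(1).\end{aligned} \tag{4.9}$$
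On the other hand, $\langle u_n^*,y_n\rangle\ge mt_n-\varepsilon_n$ by (4.4) and (4.5). As $\{y_n\}$ is bounded, (4.8) gives
$$\tfrac12V(p,y_n)\ge m\nu(p)t_n-o(1).$$
Since $\nu(p)>0$, it follows that $t_n\to0$. Then $V(p,y_n)\to0$ by (4.9), and $y_n\to p$ by Lemma 2.2. □

## 5. Classification of ambient sets and limit sets

We now connect hypothesis (4.3) with the failure of (B). The second case of the following proof adapts the argument by weakly null normals which underlies the study of compactly epi-Lipschitzian convex sets [6].

**Lemma 5.1.** *Suppose that $C_0$ is separable and that $C_0$ or $C$ has nonempty relative interior. If (B) fails, then (4.3) holds for some weakly null sequence $\{u_n^*\}\subset E^*$ and some bounded sequence $\{w_n\}\subset C$.*

*Proof.* Suppose first that some bounded subset of $C$ does not have relatively compact image in $E/F_0$. There are then $w_n\in C$ and $m>0$ with $w_n\rightharpoonup w$ and $\operatorname{dist}(w_n-w,F_0)\ge m$. Choose unit functionals $v_n^*$ vanishing on $F_0$ with $\langle v_n^*,w_n-w\rangle\ge m$. We may assume that $v_n^*\rightharpoonup v^*$. Each $u_n^*=v_n^*-v^*$ is constant on $C_0$, and these constants tend to $0$. Also $\liminf_n\langle u_n^*,w_n\rangle\ge m$, as required.

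In the remaining case, $\operatorname{ri}C_0=\emptyset$, and so $\operatorname{ri}C\ne\emptyset$. Let $\{y_k\}$ be dense in $C_0$. Choose $\lambda_k>0$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_k\|y_k\|<\infty$, and put $c=\sum_k\lambda_ky_k\in C_0$. A functional which attains its maximum over $C_0$ at $c$ takes that value at every $y_k$, so it vanishes on $F_0$.

Since $c\notin\operatorname{ri}C_0$, there is a point of $F_0\setminus(C_0-c)$ of norm less than $1/n$. Separation in $F_0$, followed by a norm-preserving extension, gives $v_n^*\in E^*$ with
$$\|v_n^*\|=\|v_n^*|_{F_0}\|=1,\qquad\sup_{y\in C_0}\langle v_n^*,y-c\rangle\le\frac1n.$$
We may assume that $v_n^*\rightharpoonup v^*$. Then $v^*$ attains its maximum over $C_0$ at $c$, and hence vanishes on $F_0$. Thus $u_n^*=v_n^*-v^*$ satisfies the first inequality of (4.3). Take unit vectors $h_n\in F_0$ with $\langle u_n^*,h_n\rangle=1$, and take $w\in\operatorname{ri}C$. For a small fixed $\rho>0$, the points $w_n=w+\rho h_n$ belong to $C$, and $\langle u_n^*,w_n\rangle\to\rho$. □

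**Theorem 5.2.** *Let $C_0\subset C$ be nonempty closed convex subsets of a reflexive Banach space $E$. Suppose that $C_0$ is separable, that $0\notin C_0$, and that $C_0$ or $C$ has nonempty relative interior. Then the converse theorem holds for $(C,C_0)$ for every admissible norm if and only if (A) or (B) holds.*

*If neither holds, it fails for a sequence of polytopes and an equivalent smooth, locally uniformly convex norm. When $E$ is superreflexive, this norm can be chosen uniformly convex and uniformly Gâteaux differentiable.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.3. The remaining assertions follow from Lemma 5.1 and Theorem 4.3. □

**Corollary 5.3.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space. The converse theorem holds for every nonempty closed convex $C_0\subset C$ and every admissible norm if and only if $C$ is affine or boundedly compact. The same is true with all equivalent smooth, strictly convex norms in place of the admissible ones.*

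*Proof.* If $C$ is affine, (A) holds for every $C_0$. Sufficiency therefore follows from Theorem 3.1.

If $C$ is not affine, there are distinct $c,z\in C$ and $t>0$ with $z+t(z-c)\notin C$. Moving $c$ slightly towards $z$ if necessary, we may assume that $c\ne0$. Then (A) fails for $C_0=\{c\}$. If $C$ is not boundedly compact, (B) fails too, and Theorem 5.2 applies. □

**Corollary 5.4.** *Let $C_0$ be a nonempty closed convex subset of a separable reflexive Banach space $E$, with $0\notin C_0$. The converse theorem holds for every closed convex $C\supset C_0$ and every admissible norm if and only if $\operatorname{ri}C_0\ne\emptyset$ and $\dim E/F_0<\infty$.*

*Proof.* The stated conditions imply (B) for every $C$. Conversely, choose $f\in E^*$ with $f\ge1$ on $C_0$, and let $C=\{f\ge0\}$. Taking $z=0$ shows that (A) fails, so Theorem 5.2 gives (B). Since $C$ contains a ball, $E/F_0$ is finite-dimensional. □

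For example, in $\ell^2$ a ball or a closed hyperplane is never the limit set in a counterexample with an admissible norm. Every translate of the positive cone or of the Hilbert cube that misses the origin is such a limit set.

Two hypotheses of Theorem 5.2 cannot simply be deleted. In infinite dimensions, (A) and (B) both fail when $C$ is a ball about $0$ and $C_0=\{0\}$, yet the converse theorem holds by Proposition 4.1. They also both fail when $C_0\subsetneq C$ are infinite-dimensional compact sets, yet Theorem 3.1 applies. We do not give a complete classification of the pairs outside the hypotheses of Theorem 5.2.

## 6. A counterexample without the Kadec-Klee property

Under (B), the converse theorem holds if the norm is Fréchet differentiable, by [10], or has the Kadec-Klee property, by Theorem 3.3. We finish by showing that it can fail when the norm has neither property.

**Theorem 6.1.** *There are an equivalent smooth, strictly convex norm on $\ell^2$ and bounded closed convex sets $C_0\subset C$, both contained in a closed hyperplane that misses the origin and both having interior points in it, such that the converse theorem fails for $(C,C_0)$.*

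*Proof.* Let $H=\ell^2$, with basis $\{e_k\}$, and let $Y=\ell^2(H)$. We denote both Hilbert norms by $|\cdot|$. A vector $y\in Y$ has blocks $y_j\in H$ and coordinates $y_{jk}$, where $j,k\ge1$. In either space, $u\preceq v$ means that each coordinate of $u$ has modulus at most that of the corresponding coordinate of $v$.

*Step 1: one block.* Let $N$ be the norm on $\mathbb R\times H$ dual to the strictly convex norm
$$(\rho,b)\mapsto\Big(\max\{|\rho|,|b|\}^2+\rho^2+\sum_kb_k^2/k\Big)^{1/2}.$$
Then $N$ is smooth. Put $\varphi(\xi)=\frac12N(2,\xi)^2-1$. Writing $\frac12N^2$ as a conjugate function and maximizing first in $\rho$, we find that $\varphi$ is the conjugate of
$$\chi(b)=\frac12\sum_k\frac{b_k^2}{k}+\omega(|b|),\qquad\omega(t)=\begin{cases}0,&0\le t\le1,\\(t-1)^2,&1\le t\le2,\\t^2/2-1,&t\ge2.\end{cases}$$
In particular, $\varphi(0)=0$, and $\xi\preceq\zeta$ implies $\varphi(\xi)\le\varphi(\zeta)$. The inverse of $\varphi'$ is the $3$-Lipschitz mapping $\chi'$. Thus $b=\varphi'(\xi)$ is equivalent to
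$$\xi_k=\big(1/k+\vartheta(|b|)\big)b_k\quad\forall k,$$
where $\vartheta(t)=\omega'(t)/t$, with $\vartheta(0)=0$, is nondecreasing and takes values in $[0,1]$. So $\xi_k$ and $\varphi'(\xi)_k$ have the same sign. Using also $\omega'(t)\ge t-1$, we obtain
$$|\xi_k|\le2|\varphi'(\xi)_k|,\qquad|\varphi'(\xi)|\le1+|\xi|,\qquad\varphi'(\xi)\preceq\varphi'(\zeta)\ \Longrightarrow\ \xi\preceq\zeta. \tag{6.1}$$

Put $W(\xi,\zeta)=\varphi(\zeta)-\varphi(\xi)-\langle\varphi'(\xi),\zeta-\xi\rangle$. Since $\chi'$ is $3$-Lipschitz,
$$W(\xi,\zeta)\ge|\zeta-\xi|^2/6. \tag{6.2}$$
If $b=\varphi'(\xi)$ and $|b|^2+\eta^2\le1$, then $\delta_n=\chi(b+\eta e_n)-\chi(b)$ tends to $0$. The Fenchel inequality at $b+\eta e_n$ gives
$$W(\xi,\zeta)\ge\eta\zeta_n-\delta_n\quad\forall\zeta\in H. \tag{6.3}$$

*Step 2: the norm and the sets.* Let $\tau$ be a smooth norm on $\mathbb R^2$, even in each variable, such that $\tau(2,s)$ is constant for $|s|\le3/2$. Its unit ball can be a square with slightly rounded corners. On $E=\mathbb R\times Y$, which is isomorphic to $\ell^2$, define
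$$\|(r,y)\|^2=r^2+\tau(r,|y|)^2+\sum_j4^{-j}N(r,16^{-j}y_j)^2.$$
This is an equivalent smooth norm. If its square is affine on a segment, then $r$ is constant there. By (6.2), homogeneity, and continuity at $r=0$, every function $N(r,\cdot)^2$ is strongly convex. Hence every $y_j$ is constant on the segment too, and the norm is strictly convex.

We identify the hyperplane $\{2\}\times Y$ with $Y$, and put
$$\Phi(y)=\sum_j4^{-j}\varphi(16^{-j}y_j),\qquad\Psi(y)=\sum_j8^j\varphi(16^{-j}y_j).$$
These functions are continuous and convex, with Gâteaux derivatives
$$\Phi'(y)_j=64^{-j}\varphi'(16^{-j}y_j),\qquad\Psi'(y)_j=32^j\Phi'(y)_j.$$
On $\{|y|\le3/2\}$, the function $g$ differs from $\Phi$ by a constant. For points of $\{|y|\le1\}$, we may therefore replace $J$ by $\Phi'$ in (2.2) and (2.3), and
$$\tfrac12V(p,y)=\sum_j4^{-j}W(16^{-j}p_j,16^{-j}y_j). \tag{6.4}$$

Put $v=(e_1,0,0,\dots)$ and
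$$\gamma=\Psi(v/2)>0,\qquad L=512\max\{2,1/\gamma\},\qquad\beta_j=4L\,2^{-j}.$$
Let $P_n$ set the $n$th coordinate of every block equal to zero. Define the closed convex sets
$$\begin{gathered}C=\{y:|y|\le1\},\qquad C_0=\{y\in C:\Psi(y)\le\gamma\},\\C_n=\big\{y\in C:y_{jn}\ge\beta_j(\Psi(P_ny)-\gamma)^+\ \text{ for all }j\big\}.\end{gathered}$$
The set $C_0$ is a neighborhood of $0$ in $Y$. If $p\in C_0$, then $P_np\in C_n$ and $P_np\to p$, so $p\in\operatorname{s-Li}_nC_n$.

Let $z=(\frac12+\varepsilon)v$ and $s=\Psi(z)-\gamma>0$. For small $\varepsilon>0$ and all $n\ge2$, the point $z+s(\beta_je_n)_j$ belongs to $C_n$. These points converge weakly to $z\notin C_0$, so (1.2) fails. It remains to prove (1.3).

*Step 3: test points in $C_0$.* Let $x\in C_0$. Define $y^n$ by requiring $\Phi'(y^n)$ to be $\Phi'(x)$ with the $n$th coordinate of every block replaced by its positive part. By (6.1), $y^n\preceq x$ and $y^n_{jn}\ge0$, so $y^n\in C_n$. For $w\in C_n$,
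$$\langle\Phi'(x)-\Phi'(y^n),w-y^n\rangle=\sum_{j:\,x_{jn}<0}\Phi'(x)_{jn}w_{jn}\le0.$$
Hence $y^n=\Pi_nx$. Continuity of $\chi'$ gives $y^n_j\to x_j$ for every $j$, and $y^n\to x$ by dominated convergence.

*Step 4: blockwise convergence at the other test points.* Let $x\in C\setminus C_0$. For $\mu\ge0$, define $p=p(\mu)$ by
$$\Phi'(p)_j=\frac{\Phi'(x)_j}{1+32^j\mu}.$$
Then $p(\mu)\preceq x$, and $p(\mu)$ moves continuously from $x$ towards $0$ as $\mu$ goes from $0$ to $\infty$. Choose $\mu>0$ with $\Psi(p)=\gamma$. Since $\Phi'(x)-\Phi'(p)=\mu\Psi'(p)$, we have $p=\Pi_0x$ by (2.2). Moreover,
$$\mu\gamma\le\mu\langle\Psi'(p),p\rangle\le\langle\Phi'(x),p\rangle\le1.$$

Put $y^n=\Pi_nx$ and $s_n=(\Psi(P_ny^n)-\gamma)^+$. Since $y^n-P_ny^n\rightharpoonup0$, Lemma 2.3 and the convexity of $\Psi$ give
$$\tfrac12V(p,y^n)\le\mu\langle\Psi'(p),P_ny^n-p\rangle+o(1)\le\mu s_n+o(1). \tag{6.5}$$

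Let $j\ge1$ be the least integer with $\mu\ge2\cdot512^{-j}$. By minimality, or by $\mu\le1/\gamma$ if $j=1$, we have $\mu\le L\,512^{-j}$. By (6.1), the vector $b=\varphi'(16^{-j}p_j)$ satisfies
$$|b|\le\frac{1+16^{-j}}{1+2\cdot16^{-j}}\le1-\frac{16^{-j}}4.$$
Thus (6.3) applies with $\eta=4^{-j}/2$. Keeping only the $j$th term of (6.4), and using $y^n_{jn}\ge\beta_js_n$, we get
$$\tfrac12V(p,y^n)\ge64^{-j}\eta\beta_js_n-o(1)=2L\,512^{-j}s_n-o(1)\ge2\mu s_n-o(1).$$
Together with (6.5), this gives $s_n\to0$ and $V(p,y^n)\to0$. By (6.2) and (6.4), every block of $y^n$ converges strongly to the corresponding block of $p$.

*Step 5: control of the tails.* The point $y^n$ minimizes $\Phi(y)-\langle\Phi'(x),y\rangle$ over the set $X_n=\{y:y_{jn}\ge\beta_js_n\text{ for all }j\}$ subject to
$$\Psi(P_ny)\le\gamma+s_n,\qquad\tfrac12|y|^2\le\tfrac12,$$
because the feasible set contains $y^n$ and lies in $C_n$. For large $n$, the point $s_n(\beta_je_n)_j$ of $X_n$ satisfies both inequalities strictly. There are therefore Lagrange multipliers $\mu_n,\lambda_n\ge0$ such that
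$$\Phi'(y^n)_{jk}+\mu_n\Psi'(P_ny^n)_{jk}+\lambda_ny^n_{jk}=\Phi'(x)_{jk} \tag{6.6}$$
for all $(j,k)$, except possibly when $k=n$ and $y^n_{jn}=\beta_js_n$. Each term on the left either vanishes or has the sign of $y^n_{jk}$.

Since $p\ne x$, there is a pair $(j,k)$ with $\Phi'(p)_{jk}\ne\Phi'(x)_{jk}$. For this pair, Step 4 gives $\Phi'(y^n)_{jk}\to\Phi'(p)_{jk}$. Thus (6.6) shows that $\mu_n+\lambda_n\ge\delta$ for some $\delta>0$ and all large $n$.

By (6.1), $|\Psi'(y)_{jk}|\ge32^{-j}|y_{jk}|/2$ and $|\Phi'(x)_j|\le2\cdot64^{-j}$. Applying (6.6) with $k\ne n$, we obtain
$$|(P_ny^n)_j|\le4\cdot2^{-j}/\delta\quad\forall j.$$
If $y^n_{jn}\ne\beta_js_n$, then (6.6) holds throughout the $j$th block. In that case $\Phi'(y^n)_j\preceq\Phi'(x)_j$, and hence $y^n_j\preceq x_j$. So, for all large $n$ and all $j$,
$$|y^n_j|\le|x_j|+\beta_j+4\cdot2^{-j}/\delta.$$
The right side is square summable in $j$. By Step 4 and dominated convergence, $y^n\to p$, which proves (1.3). □
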